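# How Low Can the Stairs Be? A Sharp Threshold for Learning from Weakly Dependent Latent Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

In the mixed cumulant model of Bardone and Goldt, correlation between two latent variables makes a direction hidden in the fourth cumulant easy to learn. We ask how much dependence this requires, and of what kind. For every coupling of polynomially small strength, we find that efficient recovery in dimension $d$ takes about
$$\min\{d\,\tau^{-4/3},\ d\,\rho^{-4},\ d^2\}$$
samples. Here $\rho$ is the correlation of the latents and $\tau$ measures the *nonlinear* part of their dependence. Two couplings with the same correlation can thus require $d^{4/3}$ and $d^2$ samples. Polynomially below $d^2$, we determine the threshold with its exact constant. Just above it, a nearly linear-time algorithm recovers the direction with overlap tending to one. Just below it, every polynomial estimator of degree at most a small power of $d$ has vanishing correlation with that direction.

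## 1 Introduction

A direction that appears only in the higher-order cumulants of the inputs is expensive to find. For a spike in the fourth cumulant, low-degree tests need about $d^2$ samples (Székely et al., 2024).

Bardone & Goldt (2024) found a way around this barrier. Their mixed cumulant model has a covariance spike $u$ and a cumulant spike $v$, each with its own latent variable. If the latents have a fixed positive correlation, a neuron trained by online SGD from a start with favourable signs weakly recovers both spikes from quasi-linearly many samples. The same effect occurs in diffusion models (Bardone et al., 2026). Mendes et al. (2026) showed that dependent but uncorrelated latents also make $v$ accessible.

These works keep the dependence fixed as $d$ grows. They therefore describe the two ends of a gap that spans a full power of $d$, and their sample exponents do not distinguish useful dependence from nearly useless dependence. We ask:

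> *How weakly can the latent variables be coupled and still accelerate learning, and which feature of the coupling sets the cost?*

We show that **the cost is set by the dependence that survives a rotation to the principal axes of the data**. Linear correlation is almost entirely removed by this rotation.

## 2 An informal overview of the results

### 2.1 The model with weakly dependent latents

As in the analysis of Bardone & Goldt, we take orthonormal spikes $u,v\in\mathbb R^d$ and no mean spike. One of their two classes is pure noise, so we discard it. We observe $n$ independent inputs from the other:
$$x=\sqrt{\beta_u}\,\lambda u+S(\sqrt{\beta_v}\,\nu v+z).$$
The whitening matrix $S$ multiplies $v$ by $(1+\beta_v)^{-1/2}$ and fixes $v^\perp$. The noise $z\sim\mathcal N(0,I_d)$ is independent of the latents. We take $\lambda\sim\mathcal N(0,1)$ and $\nu$ uniform on $\{\pm1\}$, with an arbitrary joint law that may depend on $d$.

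Write
$$\beta=\beta_u,\qquad \sigma^2=1+\beta,\qquad \gamma=\sqrt\beta/\sigma,\qquad r=\beta_v/(1+\beta_v).$$
Then $Y=u\cdot x/\sigma$ is standard Gaussian, and $\xi_0=v\cdot x=\sqrt r\,\nu+\sqrt{1-r}\,(v\cdot z)$. We split the dependence into a linear and a nonlinear part:
$$\theta(y):=\mathbb E[\nu\mid Y=y]=\gamma\rho\,y+f(y),\qquad \rho=\mathbb E[\lambda\nu],\qquad \tau=\|f\|.$$
Norms and inner products of functions are taken in $L^2(\varphi)$, where $\varphi$ is the standard Gaussian density. The function $f$ is orthogonal to $1$ and $y$.

### 2.2 Linear correlation is absorbed by the covariance spike

Correlation adds a term of order $\rho\,(uv^\top+vu^\top)$ to the covariance. This tilts the top eigenvector by an angle of order $\rho$, which for fixed $\rho$ already gives weak recovery of $v$.

The learner, however, does not know $u$. To first order in $\rho$, the tilted covariance is that of a model with independent latents and a different covariance spike. What remains in the covariance is a negative spike of size about $r\rho^2$, which takes order $d\rho^{-4}$ samples to find.

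### 2.3 The fourth cumulant amplifies the nonlinear part

No rotation absorbs $f$. Averaging the inputs with weights $f(Y)$ gives a vector whose squared overlap with $v$ is $q\asymp n\tau^2/d$. A tensor power step on the fourth cumulant turns $q$ into roughly $nq^3/d$. This is an improvement once $n\gtrsim d\tau^{-4/3}$, well before the average is accurate by itself.

These heuristics suggest the following sample complexities, which the next section confirms.

| $\mathbb E[\nu\mid\lambda]$, of strength $\omega$ | $\rho$ | $\tau$ | Samples | At $\omega=d^{-1/4}$ |
|---|---|---|---|---|
| $\omega\,\mathrm{sign}(\lambda)$ | $\asymp\omega$ | $\asymp\omega$ | $\min\{d\omega^{-4/3},d^2\}$ | $d^{4/3}$ |
| $\omega\lambda$, clipped to $[-1,1]$ | $\asymp\omega$ | negligible | $\min\{d\omega^{-4},d^2\}$ | $d^2$ |
| $\omega\,\mathrm{sign}(\lambda^2-\mathrm{median}(\lambda^2))$ | $0$ | $\asymp\omega$ | $\min\{d\omega^{-4/3},d^2\}$ | $d^{4/3}$ |

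The first row is a diluted version of the coupling $\nu=\mathrm{sign}(\lambda)$ used in the experiments of Bardone & Goldt.

## 3 Rigorous analysis: the sharp threshold

**Assumption 1.** The constants $\beta_u,\beta_v>0$ and $\delta\in(0,1/2)$ are fixed, and $|\rho|,\tau\le d^{-\delta}$.

Let $\mathrm{He}_p$ denote the monic Hermite polynomials and the corresponding Hermite tensors. Put $\varepsilon=\rho\sqrt{r/(\beta(1+\beta))}$ and define four functions:
$$\begin{aligned}
k_1&=\sqrt r\,f-\left(\tfrac{r^2}{3}+r\beta+\beta^2\right)\varepsilon^3\,\mathrm{He}_3, &\qquad k_3&=-2r(r+\beta)\,\varepsilon\,\mathrm{He}_1,\\
k_2&=-r\rho^2-(r+\beta)^2\varepsilon^2\,\mathrm{He}_2, & k_4&=-2r^2.
\end{aligned}$$
To leading order, these are the excess cumulants of the hidden coordinate given the top principal component (Lemma 4). The threshold $n_\star$ is defined by
$$\frac d{n_\star}=\inf_{q>0}\left\{\frac{\|k_1\|^2}{q}+\|k_2\|^2+\frac{\|k_3\|^2}{2}\,q+\frac{\|k_4\|^2}{6}\,q^2\right\}.\tag{1}$$

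The infimum has order $\|k_1\|^{4/3}+\rho^4$, and $\|k_1\|=\sqrt r\,\tau+O(|\rho|^3)$. Hence
$$n_\star\asymp\frac{d}{\tau^{4/3}+\rho^4}.\tag{2}$$
When $\tau\gg|\rho|^3$, the two middle terms of (1) are negligible and
$$n_\star=(1+o(1))\left(\tfrac29\right)^{1/3}\frac{d}{r^2\,\tau^{4/3}}.$$

We begin with the negative result. Its target is $vv^\top$, because the sign of $v$ need not be identifiable.

**Theorem 1 (Below the threshold).** *Under Assumption 1, let $(u,v)$ be a uniformly random orthonormal pair. Fix $\eta\in(0,1)$ and let $n\le\min\{(1-\eta)n_\star,\ d^{2-\delta}\}$. Then*
$$\sup_F\ \mathbb E\big[v^\top F(x_1,\dots,x_n)\,v\big]\longrightarrow0,$$
*where the supremum is over matrix-valued polynomials $F$ of degree at most $d^{\delta/200}$ with $\mathbb E\|F\|_{\rm F}^2\le1$.*

**Theorem 2 (Above the threshold).** *Under Assumption 1, fix $\eta>0$ and let $n\ge\min\{(1+\eta)n_\star,\ d^{2+\delta}\}$. There is an algorithm that returns a unit vector $\hat v$ with $|\hat v\cdot v|\to1$ in probability. It is given $\beta_u,\beta_v$ and $\theta$, but neither spike. It uses $O(nd\log d)$ arithmetic operations and $O(n)$ evaluations of $\theta$.*

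Our last result concerns the Gaussian equivalent of the model.

**Proposition 3 (Covariance alone).** *Under Assumption 1, with uniformly random orthonormal spikes, replace the inputs by centred Gaussians with the same covariance. If $n\rho^4=o(d)$, then every unit-vector estimator satisfies $\hat v\cdot v\to0$ in probability, whatever its running time.*

The proofs are in the appendix.

## 4 Discussion: what makes dependent latents useful

### 4.1 The speed-up is not contained in the covariance

Bardone & Goldt asked whether their acceleration only reflects the information about $v$ exposed in the covariance. Their simulations suggested that it does not. For weak couplings, our results prove a polynomial separation.

Take the diluted sign coupling with $\omega=d^{-1/2}$. The Gaussian equivalent model needs at least order $d^3$ samples. With independent latents, low-degree estimators need $d^{2-o(1)}$. The actual model is solved with $O(d^{5/3})$ samples.

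### 4.2 Further related work

**Side information.** Richard & Montanari (2014) showed that side information can start message passing in tensor PCA. Sarao Mannelli et al. (2020) studied a matrix and a tensor that share a spike. The amplification in Section 2.3 is their mechanism, and (1) has the form of a state-evolution threshold. In our setting the side information must be extracted through an unknown direction. This removes the linear part of the dependence and produces the terms involving $\rho$ in (1).

**Generative exponents.** Damian et al. (2024, 2025) classify fixed single- and multi-index models by which conditional Hermite coefficients vanish. Here the first three coefficients tend to zero at different rates, and all four enter the threshold.

**Low-degree estimation.** Our lower bound builds on the cumulant method of Schramm & Wein (2022) and the duality viewpoint of Sohn & Wein (2025). Tree polynomials are known to be optimal among low-degree estimators for the spiked Wigner model (Montanari & Wein, 2025; Li, 2026; Fu et al., 2026). That model has additive noise independent of the signal. Here whitening makes the noise covariance depend on $v$, and we show that this costs nothing in the threshold. We evaluate our trees by colour coding (Alon et al., 1995).

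## 5 Concluding perspectives

Nonlinear dependence gives a polynomial saving over $d^2$ once its strength is polynomially above $d^{-3/4}$. Purely linear dependence must be polynomially above $d^{-1/4}$.

Theorem 1 is unconditional for polynomial estimators, but like all low-degree bounds it is only evidence about general efficient algorithms. Near $n=d^2$ we determine the exponent and not the constant. Finally, our algorithm is designed for the model. Whether ordinary SGD on a two-layer network reaches the scale $d\tau^{-4/3}$ remains open.

## A Properties of the model

Constants may depend on $\beta_u,\beta_v,\delta,\eta$, and $\tilde O$ hides powers of $\log d$. Let $J=[-\log d,\log d]$. We write $\tilde O_J(b)$ for a function whose norm in $L^2(J,\varphi)$ is $\tilde O(b)$. A sub-Gaussian variable leaves $J$ with probability smaller than any power of $d$; we call such quantities negligible.

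Unless stated otherwise, $d^{1+\delta}\le n\le\min\{Cn_\star,d^{2+\delta}\}$. Define
$$s=\sqrt{d/n},\qquad a_p=s^{p-4}\|k_p\|^2,\qquad \Phi(\mu)=\sum_{p=1}^4\frac{a_p\,\mu^{p-1}}{(p-1)!}.$$
Both $s$ and $1/(ds)$ are polynomially small. By (2), and by (1) with $q=\mu s$,
$$\rho=O(s^{1/2}),\qquad\tau=O(s^{3/2}),\qquad a_p=O(1),\qquad\inf_{\mu>0}\frac{\Phi(\mu)}\mu=\frac n{n_\star}.\tag{3}$$

The function $\theta$ is a Gaussian smoothing of $\mathbb E[\nu\mid\lambda]\in[-1,1]$. Its derivatives are therefore bounded, and its $k$th normalised Hermite coefficient is at most $\gamma^k$ in absolute value. Splitting the Hermite series at degree $\log^2d$ gives, for fixed $j$,
$$\|f^{(j)}\|+\|tf\|=\tilde O(s^{3/2}).\tag{4}$$

### A.1 Conditional cumulants in the principal axes

Let $u_\alpha=u\cos\alpha+v\sin\alpha$ and $v_\alpha=v\cos\alpha-u\sin\alpha$. Put $\varrho=\mathbb E[Y\xi_0]=\sqrt r\gamma\rho=\beta\varepsilon$.

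In the plane of the spikes, the covariance has diagonal $(\sigma^2,1)$ and off-diagonal entry $\sigma\varrho$. Its eigenvectors are $u_*=u_{\alpha_*}$ and $v_*=v_{\alpha_*}$, where $\tan2\alpha_*=2\sigma\varepsilon$ and $\alpha_*=O(\rho)$.

**Lemma 4.** *Let $|\alpha-\alpha_*|=O(s)$, $T=u_\alpha\cdot x/(\sigma\cos\alpha)$ and $\xi=v_\alpha\cdot x$. Let $\kappa_p(t)$ be the $p$th cumulant of $\xi$ given $T=t$, minus $1$ when $p=2$. Let $m_p(t)=\mathbb E[\mathrm{He}_p(\xi)\mid T=t]$.*

1. *On $J$, the density of $T$ relative to $\varphi$ is uniformly $1+o(1)$, and it is also $1+\tilde O_J(s)$. Moreover $|\kappa_p|\le p!\,C^p$ on $J$ for all $p$.*
2. *We have $\kappa_1=m_1=k_1+\ell t+\tilde O_J(s^2)$ with $\ell=O(s)$. If $\alpha=\alpha_*$, then $\ell=\tilde O(s^2)$.*
3. *For $p=2,3,4$, both $\kappa_p$ and $m_p$ equal $k_p+\tilde O_J(s^{(5-p)/2})$.*

*Proof.* We have $T=Y+\Delta$, where $\Delta=\tilde\varepsilon\xi_0$ and $\tilde\varepsilon=\tan\alpha/\sigma=\varepsilon+O(s)$. Given $(\nu,\xi_0)$, the density of $Y$ is $\varphi\,(1+\nu\theta)$. Conditioning on $T=t$ therefore reweights the law of $(\nu,\xi_0)$ by
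$$\Lambda_t=e^{t\Delta-\Delta^2/2}\big(1+\nu\theta(t-\Delta)\big).$$

Let $N_j(t)=\mathbb E[\xi_0^j\Lambda_t]$, so that $N_0$ is the relative density of $T$. Since $\theta$ is bounded and Lipschitz and $\mathbb E\nu=0$, we have $N_0=1+o(1)$ uniformly on $J$. Also $\Lambda_t\le2e^{|\xi_0|}$ there. Since
$$\xi=\xi_0/\cos\alpha-\sigma T\sin\alpha,\tag{5}$$
it follows that $\mathbb E[e^{|\xi|}\mid T=t]\le C$ on $J$. This gives the bound on $\kappa_p$.

Taylor expansion gives
$$\Lambda_t=\sum_{j=0}^3\frac{\Delta^j}{j!}\mathrm{He}_j(t)+\gamma\rho\,\nu\sum_{j=0}^2\frac{\Delta^j}{j!}\mathrm{He}_{j+1}(t)+\nu f(t)+e^{2|\xi_0|}\,\tilde O_J(s^2).$$
To bound the error in the term involving $f$, differentiate $(f\varphi)(t-h)/\varphi(t)$ in $h$. The derivative has $L^2(J,\varphi)$ norm at most $e^{|h|\log d}\|tf-f'\|$, and (4) applies.

Now use $\mathbb E\xi_0^4=3-2r^2$, $\mathbb E[\nu\xi_0]=\sqrt r$ and $\mathbb E[\nu\xi_0^3]=\sqrt r(3-2r)$. Moments of odd total degree vanish, so
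$$\begin{aligned}
N_0&=1+\left(\tfrac12\tilde\varepsilon^2+\varrho\tilde\varepsilon\right)\mathrm{He}_2+\tilde O_J(s^2),\\
N_1&=(\tilde\varepsilon+\varrho)t+\sqrt rf+\left(\tfrac{3-2r^2}6\tilde\varepsilon^3+\tfrac{3-2r}2\varrho\tilde\varepsilon^2\right)\mathrm{He}_3+\tilde O_J(s^2),\\
N_2&=1+\left(\tfrac{3-2r^2}2\tilde\varepsilon^2+(3-2r)\varrho\tilde\varepsilon\right)\mathrm{He}_2+\tilde O_J(s^2),\\
N_3&=\left((3-2r^2)\tilde\varepsilon+(3-2r)\varrho\right)t+\tilde O_J(s^{3/2}),\\
N_4&=3-2r^2+\tilde O_J(s).
\end{aligned}$$
The first line completes part 1.

All the $N_j$ are bounded on $J$, so we may multiply these expansions and divide by $N_0$. The first four conditional cumulants of $\xi_0$ are then
$$\begin{aligned}
&\big(\tilde\varepsilon+\varrho+O(s^{3/2})\big)t+\sqrt rf-\left(\tfrac{r^2}3\tilde\varepsilon^3+r\varrho\tilde\varepsilon^2+\varrho^2\tilde\varepsilon\right)\mathrm{He}_3+\tilde O_J(s^2),\\
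&1-(\tilde\varepsilon+\varrho)^2-(r\tilde\varepsilon+\varrho)^2\,\mathrm{He}_2+\tilde O_J(s^{3/2}),\\
&-2r(r\tilde\varepsilon+\varrho)t+\tilde O_J(s),\\
&-2r^2+\tilde O_J(s^{1/2}).
\end{aligned}$$

Apply (5), with $\cos^{-2}\alpha=1+\sigma^2\tilde\varepsilon^2$ and $\sigma^2\beta\varepsilon^2=r\rho^2$. This gives the stated $\kappa_p$, with $\ell=\beta(\varepsilon-\tilde\varepsilon)+O(s^{3/2})$.

The $m_p$ follow from the moment–cumulant formula: $m_2=\kappa_2+\kappa_1^2$, $m_3=\kappa_3+3\kappa_2\kappa_1+\kappa_1^3$, and similarly for $m_4$.

Finally, if $\alpha=\alpha_*$, then $0=\mathbb E[T\xi]=\ell+\tilde O(s^2)$. Here we used part 1 and $\langle k_1,t\rangle=0$. ∎

### A.2 Estimating the principal axis costs nothing

Let $G_p=s^{(p-4)/2}k_p$, so that $\|G_p\|^2=a_p$.

**Lemma 5.** *Fix a unit vector $\hat u$ with $|\hat u-u_*|=O(s)$. Let $\hat t=\hat u\cdot x/\sigma$, and let $\tilde x$ be the projection of $x$ on $\hat u^\perp$. There is an orthogonal splitting $\hat u^\perp=V\oplus V'$ with $\dim V=2$, and a unit vector $\tilde v\in V$ with $|\tilde v-v|=o(1)$, such that:*

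1. *The $V'$-component of $x$ is standard Gaussian and independent of the remaining components.*
2. *For $p\le4$, we have $\mathbb E\,G_p(\hat t)^2=a_p+o(1)$ and*
$$\mathbb E\big[G_p(\hat t)\,\mathrm{He}_p(\tilde x)\big]=s^{2-p/2}\big(a_p\tilde v^{\otimes p}+o(1)\big)\in V^{\otimes p}.\tag{6}$$

*Proof.* Write $\hat u=u_\alpha\cos\psi+e\sin\psi$, with $e$ a unit vector orthogonal to $u,v$ and $|\psi|+|\alpha-\alpha_*|=O(s)$. Take $\tilde v=v_\alpha$, $e'=e\cos\psi-u_\alpha\sin\psi$ and $V=\mathrm{span}(\tilde v,e')$. Part 1 follows, and it implies that the tensor in (6) lies in $V^{\otimes p}$.

For every vector $w$ with $|w-u|=O(\sqrt s)$ and every fixed $j$,
$$\mathbb E\,G_p^{(j)}(w\cdot x/\sigma)^2=\tilde O(1).\tag{7}$$
Indeed, $Y$ has density at most $2\varphi$ given the other coordinates. Outside a negligible event, $w\cdot x/\sigma$ thus has density at most $3\varphi$, and (4) applies. Polynomial factors in finitely many coordinates cost only powers of $\log d$. In particular $G_p(\hat t)-G_p(Y)=\tilde O(\sqrt s)$ in $L^2$, which gives the second moment.

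The entries of (6) are
$$R_l(\psi)=\mathbb E\big[G_p(\hat t)\,\mathrm{He}_{p-l}(\xi)\,\mathrm{He}_l(e'\cdot x)\big],\qquad 0\le l\le p.$$
By (7), $R_l''=\tilde O(1)$. At $\psi=0$, the variable $e'\cdot x$ is an independent standard Gaussian. Hence, with $m_0=1$,
$$\begin{aligned}
R_l(0)&=\mathbf 1_{l=0}\ \mathbb E\big[G_p(T\cos\alpha)\,m_p(T)\big],\\
R_l'(0)&=\mathbf 1_{l=1}\ \mathbb E\big[(\sigma^{-1}G_p'-\sigma tG_p)(T\cos\alpha)\,m_{p-1}(T)\big].
\end{aligned}$$
By (7), replacing the argument $T\cos\alpha$ by $T$ changes the first factors by $\tilde O(s)$ in $L^2$.

The key cancellation is $\langle G_1',1\rangle=\langle G_1,t\rangle=0$. By Lemma 4(1), it makes both $\mathbb E\,G_1'(T)$ and $\mathbb E[TG_1(T)]$ of size $\tilde O(s)$. We also have $m_1,m_2=\tilde O_J(s)$. Lemma 4 now gives
$$R_0(0)=s^{2-p/2}(a_p+o(1)),$$
and shows that $R_1'(0)$ is $\tilde O(s)$ for $p\le2$ and $\tilde O(1)$ for $p\ge3$. Taylor's formula gives $R_l(\psi)-R_l(0)=o(s^{2-p/2})$ in every case. ∎

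## B Proofs of the negative results

### B.1 A low-degree bound with spike-dependent noise

**Proposition 6.** *Let $d^{1+\delta}\le n\le Cd^{2-\delta}$ and $2\le D\le Cd^{\delta/200}$. Let $v$ be uniform on the unit sphere, and let*
$$x_i=\xi_iv+(I-vv^\top)z_i,\qquad \xi_i=\zeta_i+\sqrt{1-r}\,g_i,$$
*where $v$ and all the $\zeta_i,g_i,z_i$ are independent, and the $g_i,z_i$ are standard Gaussian. Let $\kappa_{i,p}$ be the $p$th cumulant of $\xi_i$, minus $1$ when $p=2$. Assume that $|\kappa_{i,p}|\le p!\,C^p$. Assume also that there are $b_1,\dots,b_4,\mu\in[1/C,C]$ with*
$$\frac1n\sum_i\kappa_{i,p}^2\le b_ps^{4-p}\quad(p\le4),\qquad\sum_{p=1}^4\frac{b_p\mu^{p-2}}{(p-1)!}\le1-\frac1C.$$
*Then, for large $d$, every $F$ of degree at most $D$ satisfies $(\mathbb E[v^\top Fv])^2\le16\mu^2s^2\,\mathbb E\|F\|_{\rm F}^2$.*

*Proof.* Tensor norms below are Euclidean. We normalise $\mathbb E\|F\|_{\rm F}^2=1$.

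**Reduction to cumulants.** Let $X\in\mathbb R^n\otimes\mathbb R^d$ be the data. Let $\mathcal K_k$ be the $k$th derivative at $t=0$ of $\mathbb E[vv^\top e^{t\cdot X}]/\mathbb E[e^{t\cdot X}]$. Multiplying by the denominator and comparing Taylor coefficients gives
$$\mathbb E[v^\top Fv]=\sum_{k\le D}\frac1{k!}\langle\mathcal K_k,\mathbb E\nabla^kF\rangle.$$

Given $(v,\zeta)$, the data are Gaussian with covariance $\Sigma_v=I_n\otimes(I-rvv^\top)$. Parseval's identity for Hermite expansions gives
$$\mathbb E\big[\|F\|_{\rm F}^2\mid v,\zeta\big]=\sum_k\frac1{k!}\big\|(\Sigma_v^{1/2})^{\otimes k}\,\mathbb E[\nabla^kF\mid v,\zeta]\big\|^2.$$
By Cauchy–Schwarz,
$$(\mathbb E[v^\top Fv])^2\le\sum_{k\le D}\frac1{k!}\big\langle\mathcal K_k,\ \mathbb E[(\Sigma_v^{-1})^{\otimes k}]\,\mathcal K_k\big\rangle.$$

We have $\Sigma_v^{-1}=I_n\otimes(I+\beta_vvv^\top)$. With $v'$ an independent copy of $v$, bounding the operator norm by the Frobenius norm gives
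$$\|\mathbb E(vv^\top)^{\otimes j}\|_{\rm op}\le\big(\mathbb E(v\cdot v')^{2j}\big)^{1/2}\le(j/d)^{j/2}.$$
Thus $\|\mathbb E(\Sigma_v^{-1})^{\otimes k}\|_{\rm op}\le(1+\beta_v\sqrt{D/d})^D\le2$, and
$$(\mathbb E[v^\top Fv])^2\le2\sum_{k\le D}\|\mathcal K_k\|^2/k!.\tag{8}$$

**Sample indices.** As formal power series,
$$\log\mathbb E[e^{t\cdot X}\mid v]=\tfrac12|t|^2+\sum_{i,p}\kappa_{i,p}(v\cdot t_i)^p/p!.$$
Hence $\mathcal K_k=\sum_\pi A_\pi\otimes C_\pi$, summed over partitions $\pi$ of $[k]$. Here $A_\pi=\bigotimes_{B\in\pi}\sum_i\kappa_{i,|B|}e_i^{\otimes B}$, with $e_i$ the coordinate vectors of $\mathbb R^n$. The tensor $C_\pi$ is the joint cumulant of $vv^\top$ and the tensors $v^{\otimes B}$, $B\in\pi$.

Set $b_p=s^{p/10}$ for $p\ge5$. Put $W_p^2=nb_ps^{4-p}=db_ps^{2-p}$ and $W_\pi=\prod_{B\in\pi}W_{|B|}$. For all $p\le D$,
$$\sum_i\kappa_{i,p}^2\le W_p^2,\qquad\max_i|\kappa_{i,p}|\le s^{p/40}W_p.\tag{9}$$
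For $p\le4$, the second bound holds because $W_p^2\ge ds/C\ge1/(Cs)$. For $p\ge5$, both follow from $W_p^2\ge ns^{-p/10}$ and $|\kappa_{i,p}|\le(CD)^p\le s^{-p/40}$.

The ratio $\langle A_\pi,A_{\pi'}\rangle/(W_\pi W_{\pi'})$ factorises over the blocks $U$ of $\pi\vee\pi'$, with one sum over $i$ for each block. A block common to $\pi$ and $\pi'$ contributes at most $1$.

In any other block $U$, one of the partitions has at least two parts. Apply Cauchy–Schwarz to two of them, and the second bound in (9) to all remaining parts of both partitions. The contribution is at most $s^{|U|/40}$ in absolute value.

Given $\pi$, at most $k^{2m}$ partitions $\pi'$ have exactly $m$ elements outside common blocks. The absolute row sums of the matrix of ratios are therefore at most $\sum_m(D^2s^{1/40})^m\le2$. This gives
$$\|\mathcal K_k\|^2\le2\sum_\pi W_\pi^2\|C_\pi\|^2.\tag{10}$$

**The spherical prior.** Odd moments of $v$ vanish. The even ones are
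$$\mathbb E\,v^{\otimes2m}=d^{-m}g(m)\sum_M\delta_M,\qquad g(z)=\frac{(d/2)^z\,\Gamma(d/2)}{\Gamma(d/2+z)},$$
where $M$ runs over perfect matchings and $\delta_M$ is the corresponding product of Kronecker deltas.

Regard the blocks of $\pi$ as vertices, and add a root with two slots for $vv^\top$. A matching $M$ of the $k+2=2m$ slots defines a graph. Suppose its components have $m_0,\dots,m_j$ edges, where component $0$ contains the root.

The moment–cumulant formula gives $C_\pi=d^{-m}\sum_Mc(M)\delta_M$. The coefficient $c(M)$ is the joint cumulant of $R^{m_0},\dots,R^{m_j}$ for a formal variable $R$ with moments $g(\cdot)$. If $j=0$, then $|c(M)|\le1$.

If $j\ge1$, we may subtract $1$ from each argument of this cumulant. A joint moment of $l$ shifted arguments is an $l$-fold finite difference of $g$ on $[0,D]$, with steps at most $D$. By Stirling's formula, $g$ is bounded on the disc $|z|\le2\sqrt d$. Cauchy's estimate then bounds the difference by $CD^l\,l!\,d^{-l/2}$.

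Summing over partitions of the $j+1\le D$ arguments gives $|c(M)|\le(CD^4/\sqrt d)^{j+1}$. In all cases, therefore, $c(M)^2\le\vartheta^j$ with $\vartheta=C'D^8/d$.

The Gram matrix of the $\delta_M$ has nonnegative entries and row sums $d(d+2)\cdots(d+2m-2)\le2d^m$. Hence
$$\|C_\pi\|^2\le2d^{-m}\sum_M\vartheta^{j}.\tag{11}$$

**Summing over graphs.** Replace the two root slots by $l$ external slots, and define
$$Z(l,k)=\frac1{k!}\sum_{\pi,M}W_\pi^2\,d^{-(l+k)/2}\vartheta^{j},\qquad \bar Z(l,K)=\sum_{k\le K}Z(l,k).$$
Now $j$ counts the components that contain no external slot.

For $l\ge1$, the first external slot is matched either to another external slot or to a slot in a block of some size $p$. In the second case there are $k!/((k-p)!(p-1)!)$ choices of slot and block, and we declare the block's other slots external. Thus
$$\bar Z(l,K)=\frac{l-1}d\,\bar Z(l-2,K)+\sum_{p\le K}\frac{W_p^2}{d\,(p-1)!}\,\bar Z(l+p-2,K-p).$$
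For $l=0$, we make the block containing slot $1$ external, which lowers $j$ by one. This gives
$$\bar Z(0,K)\le1+\vartheta\sum_{p\le K}\frac{W_p^2}{(p-1)!}\,\bar Z(p,K-p).$$

Put $q=\mu s$. For large $d$, the hypotheses give
$$\frac{D+1}{dq^2}+\sum_{p\ge1}\frac{b_p\mu^{p-2}}{(p-1)!}\le1,\qquad2\vartheta dq^2\le1.$$
Induction on $K$, and then on $l$, now yields $\bar Z(l,K)\le2q^l$ whenever $l+K\le D+2$. By (8), (10) and (11),
$$(\mathbb E[v^\top Fv])^2\le8\bar Z(2,D)\le16q^2.\qquad∎$$

### B.2 Proof of Theorem 1

The supremum is nondecreasing in $n$. By (2) and Assumption 1, we may therefore assume $n\ge d^{1+\delta}$.

By (3), some $\mu$ satisfies $\Phi(\mu)/\mu\le1-\eta/2$. This $\mu$ is bounded above because $a_4=4r^4$. If it lies below a sufficiently small constant, we raise it to that constant. Since the $a_p$ are bounded, this increases $\Phi(\mu)/\mu$ by at most $\eta/4$.

Condition on $u_*$ and on the variables $T_1,\dots,T_n$ of Lemma 4 with $\alpha=\alpha_*$. Then $v_*$ is uniform on the unit sphere of $u_*^\perp$, and $F$ is a polynomial of no larger degree in the projected inputs.

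The noise $Sz$ has covariance at least $(1-r)I$. Each $\xi_i$ therefore contains a Gaussian summand of variance $1-r$ that is independent of $T_i$ and of the rest of $\xi_i$. The projected inputs thus follow the model of Proposition 6 in dimension $d-1$.

With probability $1-o(1)$, all $T_i$ lie in $J$. For $p\le4$, Lemma 4 shows that $\kappa_p(T_i)^2\mathbf 1_J(T_i)$ is bounded and has mean $(a_p+o(1))s^{4-p}$. Since $ns^{4-p}\ge ds\to\infty$, Chebyshev's inequality gives
$$\frac1n\sum_i\kappa_p(T_i)^2=(a_p+o_{\mathbb P}(1))\,s^{4-p}.$$

With probability $1-o(1)$, Proposition 6 therefore applies, with $b_p$ equal to $a_p$ plus a small constant. The complementary event contributes $o(1)$ by Cauchy–Schwarz. Finally, $\|vv^\top-v_*v_*^\top\|_{\rm F}=O(\rho)=o(1)$. ∎

### B.3 Proof of Proposition 3

Given $u_*$, the only informative part of a Gaussian input is its projection on $u_*^\perp$. Its covariance is $I-\kappa v_*v_*^\top$ with $\kappa=O(\rho^2)$, so its Kullback–Leibler divergence from the standard Gaussian is $O(\rho^4)$.

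The conditional mutual information between $v_*$ and the data is thus $O(n\rho^4)=o(d)$. For a fixed unit vector $w$ and $c>0$, the event $|w\cdot v_*|\ge c$ has prior probability $e^{-\Omega(d)}$. Fano's inequality gives $\mathbb P(|\hat v\cdot v_*|\ge c)\to0$, and $|v-v_*|\to0$. ∎

## C Proof of the positive result

We first treat the threshold $n_\star$; Section C.4 also covers $n\ge d^{2+\delta}$. Since $\eta$ is arbitrary, we may use $n=(1+\eta)n_\star$ samples for the main step and four further batches of $\eta n$ samples. We ignore rounding.

Let $\hat u$ be the top eigenvector of the sample covariance of the first batch. Sub-Gaussian covariance concentration and the Davis–Kahan theorem give $|\hat u-u_*|=O(s)$ with probability $1-o(1)$, up to sign. We condition on $\hat u$, assume for now that its sign is correct, and use the notation of Lemma 5.

By (3), $\Phi(\mu)\ge(1+\eta)\mu$ for every $\mu>0$. Taking $\mu$ to be a small constant shows that, for some $c>0$,
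$$a_1\ge c\qquad\text{or}\qquad a_2\ge1+\eta/2.\tag{12}$$
We use trees in the first case and a spectral method in the second.

### C.1 A sum over trees

Fix integers $h$ and $K$, and split the $n$ samples into $K$ equal groups. Consider ordered rooted trees $\mathcal T$ with at most $h$ levels and at most three children per vertex. The degree $p$ of a vertex is one plus its number of children.

Label the vertices by samples from pairwise different groups. A vertex with label $i$, whose children have values $w_1,\dots,w_{p-1}$, receives the value
$$\frac{G_p(\hat t_i)}{(p-1)!\,\sqrt{nd}}\ \mathrm{He}_p(\tilde x_i)[w_1,\dots,w_{p-1},\,\cdot\,].$$
Let $w$ be the sum of the root values over all trees and labellings. Once groups are assigned to the vertices, the sum over labels can be computed from the leaves upwards. The total cost is $O_{h,K}(nd)$.

Define
$$\bar\mu=\sum_{\mathcal T}\chi_{\mathcal T}\prod_{\text{vertices}}\frac{a_p}{(p-1)!},\qquad\chi_{\mathcal T}=\prod_{j<|\mathcal T|}(1-j/K).$$
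Without the factors $\chi_{\mathcal T}$, this sum is the $h$th iterate of $\Phi$ at $0$, which is at least $a_1(1+\eta)^{h-1}$. When $a_1\ge c$, we can thus make $\bar\mu$ exceed any constant by choosing $h$ and then $K$.

**Lemma 7.** *Let $\Pi_V$ be the projection on $V$. Then $|w|^2=\bar\mu+o_{\mathbb P}(1)$ and $\Pi_Vw=\sqrt s\,(\bar\mu\tilde v+o_{\mathbb P}(1))$.*

*Proof.* In any tree, $\sum(2-p)=1$. So (6) gives $\mathbb Ew=\sqrt s(\bar\mu\tilde v+o(1))\in V$.

Give every vertex an upper edge, that of the root being the output. The moments $\mathbb E|w|^2$, $\mathbb E|w|^4$ and $\mathbb E|\Pi_Vw|^2$ are sums over two or four trees whose output edges are joined in pairs.

Group the terms according to which vertices carry the same sample. Such vertices lie in different trees, and we call them *shared*. Insert $\Pi_V+\Pi_{V'}$ on every edge and expand. This leaves a bounded number of terms. In each, take expectations and sum over labels:

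- An unshared vertex gives a tensor in $V^{\otimes p}$ of size $O(s^{(2-p)/2})$, by (6).
- A class of $j\ge2$ vertices sharing a sample gives, by Wick's formula, a sum over pairings of their $V'$-legs. No two legs of the same vertex are paired. Since $|G_p(t)|\le Cs^{-3/2}(1+|t|^3)$ and $\mathbb EG_p(\hat t)^2=O(1)$, the tensor on the remaining legs has size
$$\tilde O\big(n(nd)^{-j/2}s^{-3(j-2)/2}\big)=\tilde O\big(d^{-j/2}(ds)^{-(j-2)/2}\big).$$

The $V'$-edges touch only shared vertices and close up into loops, each worth $d-3$. Every loop has at least two edges, because adjacent vertices carry different samples and a joined pair of output edges counts as two. We may therefore charge $d^{1/2}$ to each $V'$-edge and $d^{-1/2}$ to each shared vertex.

In a given tree, define three counts:

- $A$ is the number of unshared vertices that are the root or have a shared parent;
- $B$ is the number of shared vertices whose upper edge is in $V$;
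- $B'\le B$ is the number of shared vertices with an unshared parent.

The sum of $2-p$ over unshared vertices equals $A-B'$. The tree's total charge is thus
$$s^{(A-B')/2}d^{-B/2}\le s^{A/2}(ds)^{-B/2}.\tag{13}$$

Consider $\mathbb E|w|^2$ and $\mathbb E|w|^4$. A term is polynomially small unless $A=B=0$ in every tree, all classes have size two, and all loops have length two. These conditions make every vertex shared and put every edge in $V'$. Following the loops down from the roots, they force each joined pair of trees to be matched by an isomorphism.

Each matched pair of vertices then contributes $(a_p+o(1))/(p-1)!^2$. An ordered tree has $\prod(p-1)!$ isomorphisms onto ordered trees. Hence $\mathbb E|w|^2=\bar\mu+o(1)$ and $\mathbb E|w|^4=\bar\mu^2+o(1)$.

In $\mathbb E|\Pi_Vw|^2$ the output edges are in $V$, so each tree has $A\ge1$ or $B'\le B-1$. The left side of (13) is then at most $s^{1/2}(ds)^{-B/2}$. If a tree has a shared vertex, then $B\ge1$, as one sees from a shared vertex closest to the root. Such terms total $o(s)$, and the others total $|\mathbb Ew|^2+o(s)$.

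Chebyshev's inequality gives both claims. ∎

### C.2 The spectral case

**Lemma 8.** *If $a_2\ge1+\eta/2$, then $O(nd\log d)$ operations produce a unit vector $w$ with $|w\cdot\tilde v|\ge c'>0$ with probability $1-o(1)$.*

*Proof.* We use the spectrum universality theorem of Brailovskaya & van Handel (2024). Let $H$ be a fixed symmetric matrix plus a sum of independent centred symmetric matrices of norm at most $R$, in dimension at most $d$. Put
$$\varsigma^2=\|\mathbb E(H-\mathbb EH)^2\|_{\rm op},\qquad\varsigma_*^2=\sup_{|y|=|y'|=1}\mathrm{Var}(y^\top Hy').$$
The theorem compares $H$ with a Gaussian matrix having the same mean and covariance. With probability at least $1-de^{-t}$, their spectra are within Hausdorff distance
$$C\big(\varsigma_*t^{1/2}+R^{1/3}\varsigma^{2/3}t^{2/3}+Rt\big).$$

Take $H=(nd)^{-1/2}\sum_iG_2(\hat t_i)\,\mathrm{He}_2(\tilde x_i)$. The function $G_2$ is a quadratic with bounded coefficients. After a truncation with negligible effect on the law, mean and covariance, we have $R=\tilde O(s)$, $\varsigma=O(1)$ and $\varsigma_*=O(d^{-1/2})$. With $t=2\log d$, the distance is $o(1)$.

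By (6), $\mathbb EH=a_2\tilde v\tilde v^\top+o(1)$. In the Gaussian model, the fluctuations split into three independent blocks:

- The $V'\times V'$ block is a GOE matrix with off-diagonal variance $(a_2+o(1))/d$.
- The $V\times V'$ block has independent columns with covariance $(a_2I+o(1))/d$.
- The $V\times V$ block has size $O_{\mathbb P}(d^{-1/2})$.

Up to $o_{\mathbb P}(1)$ in operator norm, the Gaussian model is therefore $a_2\tilde v\tilde v^\top+\sqrt{a_2}\,\Gamma$, where $\Gamma$ is a GOE matrix with spectral edge $2$.

The top eigenvalue of $b\tilde v\tilde v^\top+\Gamma$ tends to $b+1/b$ for $b\ge1$ (Capitaine et al., 2009). Applying universality twice gives
$$\lambda_{\max}(H)=a_2+1+o_{\mathbb P}(1),\qquad\lambda_{\max}\big(H-(a_2-\sqrt{a_2})\tilde v\tilde v^\top\big)=2\sqrt{a_2}+o_{\mathbb P}(1).$$
These two values differ by a constant. Any unit vector whose Rayleigh quotient for $H$ exceeds their midpoint thus has $|w\cdot\tilde v|\ge c'$. Since $\|H\|_{\rm op}=O(1)$, shifted power iteration from a random start finds one in $O(\log d)$ steps. ∎

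### C.3 Amplification with fresh samples

For a unit vector $w$ and $N$ fresh samples, the tensor power step computes and then normalises
$$w^+=-\frac1{2r^2N}\sum_{i=1}^N\mathrm{He}_4(\tilde x_i)[w,w,w,\,\cdot\,].$$
Call $w$ *$m$-good* if $w\cdot\tilde v\ge m$ and $|\Pi_Vw|\le2\,w\cdot\tilde v$.

**Lemma 9.** *Each of the following holds with probability $1-o(1)$.*

1. *From an $m$-good vector with $dm^2\to\infty$, power steps using $O(d/m^4)$ samples in total reach overlap at least $1/4$ with $\tilde v$.*
2. *From a vector with $|w\cdot\tilde v|\ge c'$, one step with $N\gg d$ reaches absolute overlap $1-o(1)$.*

*Proof.* Let $b=w\cdot\tilde v$. By (6), $\mathbb Ew^+=b^3\tilde v+o(|\Pi_Vw|^3)\in V$.

Each summand equals $\mathrm{He}_3(w\cdot\tilde x)\tilde x-3\mathrm{He}_2(w\cdot\tilde x)w$. Its covariance has bounded operator norm, and its norm has fourth moment $O(d^2)$. For $N\ge d$, the fluctuation $Q=w^+-\mathbb Ew^+$ therefore satisfies
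$$\mathbb E|\Pi_VQ|^2\le C/N,\qquad\mathbb E|Q|^2\le Cd/N,\qquad\mathrm{Var}\,|Q|^2\le Cd/N^2.$$
This proves part 2.

For part 1, let $m\le1/4$ and take $N=C_1d/m^4$ with $C_1$ large. With probability $1-O(1/(dm^2))$, we have $|\Pi_VQ|\le m^3/10$ and $|Q|\le m^2/10$. On this event,
$$w^+\cdot\tilde v\ge0.8\,b^3,\qquad|\Pi_Vw^+|\le1.2\,b^3,\qquad|w^+|\le1.2\,b^3+m^2/10.$$
The new overlap is at least $0.8m/(1.2m+0.1)\ge2m$, so the normalised vector is $2m$-good. On iterating, the sample sizes and the failure probabilities both form geometric series. ∎

### C.4 Proof of Theorem 2

**Above $n_\star$.** In the first case of (12), Lemma 7 shows that $w/|w|$ is $m$-good with $m=\sqrt{\bar\mu s}/2$, and $dm^2\to\infty$. Lemma 9(1) then needs $O(d/m^4)=O(n/\bar\mu^2)$ samples. These fit in the second batch once $\bar\mu$ is large enough. In the second case, Lemma 8 gives constant overlap directly.

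In either case, Lemma 9(2) on the third batch gives absolute overlap $1-o(1)$ with $\tilde v$, and hence with $v$.

It remains to choose the sign of $\hat u$. We run the algorithm with both signs and keep the output with the smaller empirical mean of $\mathrm{He}_4(w\cdot\tilde x)$ on the fourth batch. By (6), this mean is $-2r^2(w\cdot\tilde v)^4+o_{\mathbb P}(1)$, so the selected vector also has absolute overlap $1-o(1)$.

**Above $d^{2+\delta}$.** We use a fourth-moment matrix in the manner of Cardoso (1989):
$$H=\frac1n\sum_i(|x_i|^2-d)\,x_ix_i^\top.$$
Up to $o(1)$ in operator norm, $\mathbb EH$ has eigenvalue $3\sigma^4-\sigma^2>\beta+2$ along $u$, eigenvalue $\beta+2-2r^2$ along $v$, and eigenvalue $\beta+2$ elsewhere.

Outside a negligible event, the summands have norm $\tilde O(d^{3/2})$. Their second moment has norm $O(d^2)$. After truncation, the matrix Bernstein inequality gives, with probability $1-o(1)$,
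$$\|H-\mathbb EH\|_{\rm op}=\tilde O\big(d/\sqrt n+d^{3/2}/n\big)=o(1).$$
The bottom eigenvector of $H$ therefore converges to $\pm v$.

Both this eigenvector and $\hat u$ have a constant spectral gap. Power iteration computes them to inverse-polynomial accuracy in $O(nd\log d)$ operations. ∎
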